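# Three Independent Risk Markers Identify the Nonparametric Effects of Disease on a Sparse Biomarker Network under Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A biomarker may differ between patients and controls because the disease changed it, because it already differed in the people who fell ill, or both. Conditional independence tests cannot apportion these two contributions. We show that a sparse network can, without an instrument, a negative control or a parametric model. The disease may act on every biomarker through an unknown increasing function, and confounding may have any strength. We assume rank similarity and a known prevalence. If three biomarkers would be independent in the absence of disease, and risk is strictly monotone in each, then their complete quantile effect curves are identified from case-control data. Two biomarkers do not suffice, and neither monotonicity nor knowledge of the prevalence can be dropped. Identification then extends to all $p$ biomarkers of a sparse network, even when the graph and the risk markers are unknown. A rank-based estimator recovers all $p$ curves at the optimal rate $\sqrt{\log p/n}$.

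## 1 Introduction

Parkinson's disease (PD) develops for years before it is diagnosed, yet biomarker studies mostly sample people after diagnosis. A protein that was abnormal before onset may support early detection. A protein that the disease has altered may instead track progression. Many proteins will be of both kinds, and a comparison of cases with controls shows only the combined difference.

Pal, Ghosh and Yang (2025) raise this question for 2,924 plasma and cerebrospinal fluid measurements from the Parkinson's Progression Markers Initiative (PPMI). Their Penalized Fast Causal Inference (PFCI) applies neighborhood selection (Meinshausen and Bühlmann, 2006) and then FCI (Spirtes et al., 2000), under a sparse Gaussian model. The output is a partial ancestral graph (PAG). When biomarkers are both confounded with the disease and altered by it, even the true PAG can be uninformative, as Section 3 shows.

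Existing methods for estimating effects under latent confounding need further structure. Chernozhukov and Hansen (2005) identify quantile effects under rank similarity, given an instrument. Without an instrument, one line of work uses linear models, combined with sparse effects (Wang et al., 2017), non-Gaussian errors (Tramontano et al., 2024a,b) or a Gaussian covariate (Shuai et al., 2023). Another recovers a confounder that is categorical or satisfies completeness conditions (Saha et al., 2026; Zhou et al., 2024). The closest result to ours is that of Zhou et al. (2024), who obtain nonparametric identification from three outcomes that are independent *given* such a confounder and the treatment. Our assumptions neither imply nor follow from theirs. We make no attempt to recover the confounder, which may contain the disease-free biomarker values themselves.

We show that biomarkers can serve as instruments for one another, even when the disease distorts all of them in unknown ways. Conditioning on disease status makes independent risk factors dependent. We prove that exactly one monotone realignment of cases with controls removes this dependence. To our knowledge, this is the first global identification of nonparametric effect curves that needs no instrument, no unaffected variable and no recoverable confounder.

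Several ingredients have precedents. In linear systems, the residual of one equation can be an instrument for another (Hausman and Taylor, 1983). D'Haultfœuille and Février (2015) and Torgovitsky (2015) iterate monotone maps to prove identification with discrete instruments. We also use the three-variable argument of Kotlarski (1967), with analyticity replacing a nonvanishing condition as in Evdokimov and White (2012). The new step turns any rival explanation into an integer-valued common shock, and shows that monotone risk forces the tail decay that rules this shock out.

Section 2 sets up the model and the estimator, and Section 3 gives examples and counterexamples. Section 4 states the assumptions and theorems. Section 5 discusses their meaning for PPMI. The theorems are proved in the Supplement.

## 2 Statistical Method

Let $Y\in\{0,1\}$ be disease status, with known prevalence $q\in(0,1)$. Let $X(0),X(1)\in\mathbb R^p$ be the biomarker values without and with disease, so that $X=X(Y)$ is observed. Write $F_{j,y}$ for the distribution function of $X_j(y)$, taken to be continuous and strictly increasing on $\mathbb R$, and put $Q_{j,y}=F_{j,y}^{-1}$. The *effect curve* of biomarker $j$ is $Q_{j,1}-Q_{j,0}$.

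The data are independent samples, each of size at least $n$, from the laws $P_0$ and $P_1$ of $X$ given $Y=0$ and $Y=1$. Selection on disease status is therefore unrestricted. The cohort law $P_y$ has marginal distribution functions $P_{j,y}$ and copula $C_y$.

*Rank similarity* means that the rank vectors $(F_{j,0}(X_j(0)))_{j\le p}$ and $(F_{j,1}(X_j(1)))_{j\le p}$ have the same conditional law given $Y$. Put $U_j=F_{j,Y}(X_j)$. Then $(U,Y)$ has the joint law of the disease-free ranks and $Y$. Each $U_j$ is uniform on $(0,1)$, and
$$X_j=Q_{j,Y}(U_j).$$
Confounding is dependence between $U$ and $Y$. The model contains the linear model $X=X(0)+bY$, and every increasing transformation of its coordinates chosen separately in the two cohorts.

Define $v^*_{j,y}(\tau)=\mathrm P(U_j\le\tau\mid Y=y)$. When both cohorts occur at every rank, this function is strictly increasing and determines both quantities of interest:
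$$Q_{j,y}=P_{j,y}^{-1}\circ v^*_{j,y},\qquad \mathrm P(Y=1\mid U_j=u)=q\,(v^*_{j,1})'(u).\tag{1}$$
The first gives the consequence of disease. The second gives risk as a function of the disease-free value.

A *calibration* of biomarker $j$ is a pair of nondecreasing maps $v_{j,0},v_{j,1}:[0,1]\to[0,1]$ with
$$(1-q)v_{j,0}(\tau)+q\,v_{j,1}(\tau)=\tau .$$
Such maps are Lipschitz and onto. A calibration interleaves cases and controls, and produces the uniform variable
$$U^v_j=\min\{\tau:\ P_{j,Y}(X_j)\le v_{j,Y}(\tau)\}.$$
The true calibration $v^*$ gives $U^{v^*}=U$. Any rival model with the same $q,P_0,P_1$ corresponds to a calibration in the same way.

A graph $\mathcal G$ on $\{1,\dots,p\}$ is a *dependency graph* if any two or three pairwise nonadjacent coordinates of $U$ are mutually independent. In a DAG for the disease-free system, one may join two biomarkers whenever they have a common ancestor, observed or latent, counting each vertex as its own ancestor.

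We call $k$ a *risk marker* if there is a sign $s_k=\pm1$ such that, for every $j\ne k$ not adjacent to $k$,
$$g_{jk}(u,w)=\mathrm P(Y=1\mid U_j=u,\,U_k=w)$$
has $s_kg_{jk}(u,\cdot)$ strictly increasing for almost every $u$. The signs are unknown. A risk marker need not be a cause of the disease.

For an index set $A$, we measure the dependence of $U^v_A$ by
$$\Delta_A(v)=\sup_{\tau\in[0,1]^A}\Big|(1-q)\,C_{0,A}\big((v_{j,0}(\tau_j))_{j\in A}\big)+q\,C_{1,A}\big((v_{j,1}(\tau_j))_{j\in A}\big)-\prod_{j\in A}\tau_j\Big| ,$$
where $C_{y,A}$ is the corresponding margin of $C_y$. This vanishes exactly when the coordinates of $U^v_A$ are independent. Let $\hat\Delta_A$ be its version with empirical copulas.

Our estimator minimizes a distance from independence, in the spirit of Brown and Wegkamp (2002). Given a degree bound $d$, choose $(\hat v,\hat{\mathcal G})$ to minimize, within $1/n$,
$$\max\{\hat\Delta_A(v):\ |A|\in\{2,3\},\ A\text{ spans no edge of }\mathcal G\}\tag{2}$$
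over all calibrations $v$ and all graphs $\mathcal G$ of maximum degree at most $d$. Let $\hat Q_{j,y}(\tau)$ be the empirical quantile of $X_j$ in cohort $y$ at level $\hat v_{j,y}(\tau)$.

## 3 Examples

### 3.1 A model that the PAG cannot resolve

Let $Z$ be Gaussian, and let $X_j(y)=h_{j,y}(Z_j)$ for arbitrary increasing bijections $h_{j,y}$ of $\mathbb R$. Suppose the disease occurs with probability $H(L)$, where $H$ is strictly increasing and the latent liability $L$ is jointly Gaussian with $Z$. The nonzero correlations of $Z$ form a dependency graph. Every biomarker whose disease-free value is correlated with $L$ is a risk marker.

Take $p=3$ with independent $Z_j$, each a cause of $Y$, and let $Y$ affect every $X_j$. Each path $X_j\leftarrow Z_j\to Y\leftarrow Z_k\to X_k$ is inducing. The PAG is therefore complete, with a circle at every endpoint. Theorem 1 nevertheless identifies all three effect curves.

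### 3.2 Two risk markers are not enough

Let $Z_j=N_j+B_j$ for $j=1,2$. Here the $N_j$ are standard normal, $B_1\sim\mathrm{Bern}(2/3)$, $B_2\sim\mathrm{Bern}(1/3)$, and all four variables are independent. Let $Y=1$ with probability $3/4$ when $(B_1,B_2)=(1,0)$, and let $Y=0$ otherwise. The risk is
$$\tfrac34\,\mathrm P(B_1=1\mid Z_1)\,\mathrm P(B_2=0\mid Z_2),$$
which is strictly monotone in each coordinate.

The variables $B_1-Y$ and $B_2+Y$ are independent Bernoulli variables with means $1/3$ and $2/3$. Hence $Z'=Z+(-Y,Y)$ also has independent coordinates. The data $X=Z=Z'+(Y,-Y)$ are explained both by zero effects and by the effects $(1,-1)$.

### 3.3 Monotonicity cannot be replaced by dependence

The function
$$f(x)=\frac{x-\sin x}{x^3}=\tfrac12\int_0^1(1-t)^2\cos(tx)\,dt$$
is positive, is comparable to $(1+x^2)^{-1}$, and satisfies $|f'|\le Cf$. Let $Z$ have density $\phi(x)\propto\prod_{j=1}^3f(x_j/M)$, with $M\ge3$. Its characteristic function $\hat\phi$ vanishes unless $|t_1+t_2+t_3|\le1$.

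Choose a real Schwartz function $\mu$ with $\hat\mu(s)=1/(1+e^{is/2})$ on $[-1,1]$. Put $\phi_1(x)=\int\phi(x-r\mathbf 1)\mu(r)\,dr$, where $\mathbf 1=(1,1,1)$. The ratio $\phi(x-r\mathbf 1)/\phi(x)$ is at most $C(1+|r|)^6$, and its logarithm is at most $C|r|/M$ in absolute value. Thus $\phi_1/\phi\to1/2$ uniformly as $M\to\infty$. For large $M$ we may take $\mathrm P(Y=1\mid Z)=\phi_1(Z)/\phi(Z)$.

This risk is analytic and depends on every coordinate, since $\hat\mu$ is not constant near zero. It therefore depends on every coordinate within every box. With $s=t_1+t_2+t_3$, the vector $Z+Y\mathbf 1$ has characteristic function
$$\hat\phi(t)\{1+(e^{is}-1)\hat\mu(s)\}=\hat\phi(t)e^{is/2}.$$
Its coordinates are independent, so the effects $0$ and $-\mathbf 1$ both explain $X=Z$.

### 3.4 The prevalence must be supplied

Work on the scale $(0,1)^3$ and let $X=U$ be uniform, so that the effects are zero. Put $\psi(u)=\prod_j\{1+(u_j-\tfrac12)/4\}$. For a coordinatewise increasing diffeomorphism $S$ of the cube, let $S_\#$ push densities forward, and consider the equation
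$$\tfrac12(1-g)+\tfrac32S_\#g=\psi,\qquad\text{that is,}\qquad g=\tfrac13S_\#^{-1}(2\psi-1+g).$$

For $S=\mathrm{id}$ the solution is $\psi-1/2$, which lies in $(0,1)$ and has positive partial derivatives. For $S$ close to the identity in $C^2$, the second form is a contraction on $C^1$, and its fixed point is $C^1$-close to $\psi-1/2$.

Take this $g$ as the risk. All three coordinates are risk markers, and integrating the equation gives $q=1/2$. The equation also says that $\frac14P_0+\frac34S_\#P_1$ is the product law $\psi$. So the same cohort laws arise from prevalence $3/4$ and nonzero effects.

## 4 Theoretical Results

We use the following assumptions. Section 5 interprets them for biomarker data.

**Assumption 1 (Rank similarity and overlap).** Rank similarity holds, and $0<\mathrm P(Y=1\mid U_j)<1$ almost surely for every $j$.

**Assumption 2 (Sparsity).** The vector $U$ has a dependency graph of maximum degree at most $d$.

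**Assumption 3 (Risk markers).** This graph has at least $4d+3$ risk markers.

**Assumption 4 (Signal strength).** There is a function $\kappa:(0,1/4]\to(0,\infty)$ such that at least $4d+3$ risk markers $k$ satisfy
$$s_k\{g_{jk}(u,w')-g_{jk}(u,w)\}\ge\kappa(\varepsilon)(w'-w)$$
for all $\varepsilon$, all $j\neq k$ not adjacent to $k$, and all $u,w,w'\in[\varepsilon,1-\varepsilon]$ with $w<w'$.

The first result is the core of the paper. It places no restriction on the disease mechanism of the rival explanation.

**Theorem 1.** *Let $p=3$ and let Assumption 1 hold. Suppose that $U_1,U_2,U_3$ are independent and that each is a risk marker for the empty graph. If $U^v_1,U^v_2,U^v_3$ are independent for a calibration $v$, then $v=v^*$. In particular, both functions in (1) are identified for all three biomarkers.*

The next result covers whole networks under three forms of sparsity. Parts (a) and (b) allow the disease to affect every biomarker. Parts (b) and (c) allow all pairs outside an initial triple, or all pairs, to be marginally dependent. Part (c) is a nonparametric version of the sparsity in nodes and edges that motivates PFCI, and it needs no monotonicity.

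**Theorem 2.** *Let two models satisfy Assumption 1 and have the same $q,P_0,P_1$. They have the same $F_{j,y}$ for all $j$ and $y$ in each of the following cases. The graphs of the two models may differ.*

*(a) Both satisfy Assumption 2, and the first satisfies Assumption 3.*

*(b) In both, $U$ has a positive density, $U_1,U_2,U_3$ are independent, and each $U_j$ with $j>3$ is independent of its predecessors given at most $d_j$ of them. In the first, the initial triple satisfies the hypotheses of Theorem 1. In addition, for every $j>3$ and every interval $J$ of positive length, its risk $\mathrm P(Y=1\mid U_j\in J,U_1,\dots,U_{j-1})$ is not a function of $2d_j$ or fewer predecessors.*

*(c) In both, $U$ has a positive density, its conditional independence graph has maximum degree at most $d$, and at most $s$ effect curves are nonzero. In the first, there is no slab $\{u:u_j\in J\}$ of positive volume on which $\mathrm P(Y=1\mid U=u)$ is almost everywhere a function of $2s(2d+1)$ or fewer coordinates.*

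In case (a), the nonparametric model costs nothing in rate.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold. For each $\varepsilon\in(0,1/4]$ there is a constant $C$, depending only on $\kappa$ and $\varepsilon$, such that with probability at least $1-\alpha$,*
$$\max_{j\le p,\ y\in\{0,1\}}\ \sup_{\tau\in[\varepsilon,1-\varepsilon]}\Big(\big|F_{j,y}(\hat Q_{j,y}(\tau))-\tau\big|+\big|\hat v_{j,y}(\tau)-v^*_{j,y}(\tau)\big|\Big)\le C\sqrt{\frac{\log(p/\alpha)}{n}} .$$

The estimator is thus uniformly consistent when $\log p=o(n)$. If the densities of the $X_j(y)$ are bounded below near these quantiles, the effect curves converge at the same rate.

The order cannot be improved. Appending biomarkers $N_j+b_jY$, with independent standard normal $N_j$, preserves the assumptions and embeds a normal means problem, whose minimax sup-norm rate is $\sqrt{\log p/n}$.

The bound is also stable. Suppose that the trivariate cohort copulas are only within $\delta$, in sup norm, of those of a model satisfying the assumptions. The same proof then gives the bound for that model with $C\delta$ added.

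## 5 Implications for Real Data

We have not analyzed the PPMI data. The table records what an application would require.

| Requirement | Meaning for a case-control proteomics study |
|---|---|
| Assumption 1 | The disease may shift and reshape each protein's distribution. It must not systematically reorder subjects. |
| Assumption 2 | Disease-free proteins form small modules. Pervasive sources of variation, such as age or assay plate, must be handled first, for example by stratification. |
| Assumptions 3 and 4 | Several modules carry monotone risk. Neither the modules nor the directions need to be known. |
| Known $q$ | Prevalence must come from outside the sample. |
| Two cohorts | A prodromal cohort must be pooled with one of the other two, in population proportions. |

The results separate consequences of disease from differences that would exist without it. They do not decide whether a risk marker causes the disease or shares a cause with it. The constant in Theorem 3 comes partly from a compactness argument and is not explicit, so we make no claim about a sample of 199 subjects. We also give no efficient algorithm for (2).

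## Supplement

### S1 Two lemmas

Fix a biomarker $j$ and a calibration, and put $t_y(\tau)=(v^*_{j,y})^{-1}(v_{j,y}(\tau))$. By overlap, $t_0$ and $t_1$ are continuous nondecreasing maps of $[0,1]$ onto itself, and
$$\{U^v_j\le\tau\}=\{U_j\le t_Y(\tau)\}.$$
This event has probability $\tau$, so $\tau$ lies between $t_0(\tau)$ and $t_1(\tau)$. Consequently $v_j=v^*_j$ if and only if $t_0\equiv t_1$.

Let $J$ be the interval between $t_0(\tau)$ and $t_1(\tau)$. Let $\sigma$ be the sign of $t_1(\tau)-t_0(\tau)$, chosen arbitrarily if they are equal. Then, almost surely,
$$1\{U^v_j\le\tau\}=1\{U_j\le t_0(\tau)\}+\sigma Y1\{U_j\in J\}.\tag{S1}$$

**Lemma 1.** *Let $B$ and $W$ be disjoint index sets not containing $j$. Suppose that $U_j$ and $U^v_j$ are each independent of $U_W$ given $U_B$. If $v_j\ne v^*_j$, then $\mathrm E[Y1\{U_j\in J\}\mid U_B,U_W]$ is a function of $U_B$ alone, for some interval $J$ of positive length.*

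*In particular, $v_j=v_j^*$ if $U^v_j$ is independent of $U_k$ for some risk marker $k\neq j$ not adjacent to $j$.*

*Proof.* Choose $\tau$ with $t_0(\tau)\ne t_1(\tau)$, and take conditional expectations in (S1). For the last claim, take $B=\emptyset$ and $W=\{k\}$. The conditional expectation is then $\int_Jg_{jk}(u,U_k)\,du$, which is strictly monotone in $U_k$ and so is not constant. ∎

**Lemma 2.** *Suppose that $v_j\ne v^*_j$. There are intervals $I,I'$ of positive length such that $\{U_j\in I\}=\{U^v_j\in I'\}$ almost surely. On this event there are integer-valued variables $K$ and $K'$ with*
$$K'=K+Y.$$
*Here $K$ is a monotone function of $U_j$ whose support is a set of consecutive integers, and $K'$ is a function of $U^v_j$.*

*Proof.* Suppose first that $t_1(\tau_0)<t_0(\tau_0)$ for some $\tau_0$. Put $c_0=t_1(\tau_0)$ and $c_1=t_0(\tau_0)$. We extend these to nondecreasing sequences, indexed by $m\in\mathbb Z$, such that
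$$t_1(\tau_m)=c_m,\qquad t_0(\tau_m)=c_{m+1}.$$
Going forward, let $\tau_m$ be the least $\tau\ge\tau_{m-1}$ with $t_1(\tau)=c_m$, and put $c_{m+1}=t_0(\tau_m)$. Going backward, let $\tau_{m-1}$ be the greatest $\tau\le\tau_m$ with $t_0(\tau)=c_m$, and put $c_{m-1}=t_1(\tau_{m-1})$.

These choices exist because $t_0$ and $t_1$ are continuous, monotone and onto. If two successive values of $c_m$ coincide, the sequence stays constant from there outward.

Set $K=m$ on $\{c_m<U_j\le c_{m+1}\}$ and $K'=m$ on $\{\tau_{m-1}<U^v_j\le\tau_m\}$. Let $I$ and $I'$ be the unions of these intervals. For a control, $K'=m$ is equivalent to $c_m<U_j\le c_{m+1}$. For a case, it is equivalent to $c_{m-1}<U_j\le c_m$. This proves all the claims.

If instead $t_1(\tau_0)>t_0(\tau_0)$, apply the construction to $1-U_j$ and $1-U^v_j$. ∎

### S2 Proof of Theorem 1

If $v_k=v^*_k$ for some $k$, then $U^v_k=U_k$, and Lemma 1 gives $v=v^*$. Suppose therefore that all three calibrations are wrong. Take $I_j,K_j,K'_j$ from Lemma 2, and let $E_j=\{U_j\in I_j\}$.

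Each $E_j$ is determined by $U_j$, and also by $U^v_j$. So, conditionally on any intersection of these events, the corresponding $K_j$ are independent, and so are the corresponding $K'_j$. Their marginal laws are the laws given $E_j$ alone.

**Step 1: one of the $K_j$ has geometric tails.** Risk is strictly monotone in each $K_j$, in a direction determined by $s_j$ and the orientation in Lemma 2. Two of the three directions agree. Relabel so that these belong to indices 1 and 2, and condition on $E_1\cap E_2$.

Fix $m_1$ in the support of $K_1$, and let $m_2$ be any integer. Put
$$A_j=1\{K_j>m_j\},\qquad B_j=Y1\{K_j=m_j\}.$$
Then $A_j+B_j=1\{K'_j>m_j\}$. Both $\mathrm{Cov}(A_1,A_2)$ and $\mathrm{Cov}(A_1+B_1,A_2+B_2)$ vanish, so
$$\mathrm{Cov}(B_1,A_2)+\mathrm{Cov}(A_1,B_2)=-\mathrm{Cov}(B_1,B_2).\tag{S2}$$
The numbers $\mathrm E[B_1B_2]$ and $\mathrm E B_1\,\mathrm EB_2$ both lie between $0$ and $\mathrm P(K_1=m_1)\mathrm P(K_2=m_2)$. This product therefore bounds the right side in absolute value.

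Let $\gamma(k)=\mathrm E[Y\mid K_1=m_1,K_2=k]$, which is strictly monotone on the support of $K_2$. By independence,
$$\mathrm{Cov}(B_1,A_2)=\mathrm P(K_1=m_1)\,\mathrm{Cov}(\gamma(K_2),A_2).$$
A symmetric formula holds for $\mathrm{Cov}(A_1,B_2)$. Since the two directions agree, the two terms on the left of (S2) cannot have opposite signs. Hence
$$|\mathrm{Cov}(\gamma(K_2),1\{K_2>m\})|\le\mathrm P(K_2=m)\qquad\text{for all }m\in\mathbb Z.\tag{S3}$$

If $K_2$ is constant, there is nothing to prove. Otherwise choose $r$ with $r$ and $r+1$ in its support, and put $\theta=\gamma(r+1)-\gamma(r)\neq0$. The function $\gamma(k)-\theta1\{k>r\}$ is weakly monotone in the same direction as $\gamma$. The left side of (S3) is therefore at least
$$|\theta|\,\mathrm{Cov}(1\{K_2>r\},1\{K_2>m\})=|\theta|\,\mathrm P(K_2\le\min(r,m))\,\mathrm P(K_2>\max(r,m)).$$
Thus, for some finite $C$,
$$\mathrm P(K_2>m)\le C\,\mathrm P(K_2=m)\quad(m\ge r),\qquad \mathrm P(K_2\le m)\le C\,\mathrm P(K_2=m)\quad(m\le r).$$
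Both tails of $K_2$ decay geometrically. So do those of $K'_2=K_2+Y$.

**Step 2: a fractional shift of the integers.** Let $\phi_j$ and $\psi_j$ be the characteristic functions of $K_j$ and $K'_j$ given $E_j$. On $E_1\cap E_2\cap E_3$, we have $\sum_ja_jK'_j=\sum_ja_jK_j$ whenever $a_1+a_2+a_3=0$. Therefore
$$\psi_1(a)\psi_2(b)\psi_3(-a-b)=\phi_1(a)\phi_2(b)\phi_3(-a-b).$$

Near zero, let $\rho_j$ be the continuous logarithm of $\psi_j/\phi_j$ with $\rho_j(0)=0$. Then $\rho_1(a)+\rho_2(b)+\rho_3(-a-b)=0$ for small $a$ and $b$. Setting $a=0$, and then $b=0$, shows that $\rho_1(a)=\rho_2(a)=-\rho_3(-a)$. So $\rho_2$ is continuous and additive near zero, and hence linear there.

By Step 1, $\phi_2$ and $\psi_2$ are analytic in a strip around the real axis. The slope of $\rho_2$ is $i\bar q$, where
$$\bar q=\mathrm E[K'_2-K_2\mid E_2]=\mathrm P(Y=1\mid E_2).$$
Analytic continuation gives $\psi_2(a)=e^{i\bar qa}\phi_2(a)$ for every real $a$.

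Both variables are integer-valued, so $\phi_2(2\pi)=\psi_2(2\pi)=1$. Hence $\bar q$ is an integer. But overlap gives $0<\bar q<1$, a contradiction. ∎

### S3 Proof of Theorem 2

Let $F'_{j,y}$ belong to the second model, and let $v$ be its calibration. On the probability space of the first model, $U^v_j=F'_{j,Y}(X_j)$. The vector $U^v$ has the law of the second model's ranks, because the two models give the same law to $(X,Y)$. By (1), it suffices to show that $v=v^*$.

**(a)** The union of the two dependency graphs has degree at most $2d$, so each closed neighborhood has at most $2d+1$ vertices. Since there are at least $4d+3$ risk markers, each one can be extended greedily to three risk markers that are pairwise nonadjacent in the union. By Theorem 1, every risk marker is correctly calibrated.

Each $j$ has a risk marker outside its closed neighborhood in the union. Lemma 1 now gives $v_j=v^*_j$.

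**(b)** Theorem 1 handles $j\le3$. Suppose that $v_i=v^*_i$ for all $i<j$, so that $U^v_i=U_i$ for these indices. Let $B$ be the union of the two conditioning sets for $j$, and let $W$ consist of the other predecessors. Then $|B|\le2d_j$, and the independence hypotheses of Lemma 1 hold.

If $v_j\ne v^*_j$, then for some interval $J$ both $\mathrm E[Y1\{U_j\in J\}\mid U_B,U_W]$ and $\mathrm P(U_j\in J\mid U_B,U_W)$ depend only on $U_B$. So does their ratio, contrary to the hypothesis.

**(c)** Put $T_{j,y}=F'_{j,y}\circ Q_{j,y}$ and $S_j=T_{j,0}^{-1}\circ T_{j,1}$. These are increasing homeomorphisms of $(0,1)$. Let $\tilde U_j=T_{j,0}^{-1}(U^v_j)$, which equals $U_j$ for controls and $S_j(U_j)$ for cases. The vector $\tilde U$ has the same conditional independences as $U^v$.

Let $D=\{j:S_j\ne\mathrm{id}\}$. If biomarker $j$ has zero effect in both models, then all four functions $F_{j,y},F'_{j,y}$ equal $(1-q)P_{j,0}+qP_{j,1}$, and $j\notin D$. Hence $|D|\le2s$.

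Let $B$ be the set of vertices outside $D$ that are adjacent to $D$ in either graph, and let $W$ be the remaining vertices. Then $|D\cup B|\le2s(2d+1)$, and $\tilde U=U$ on $B\cup W$. By the global Markov property, $U_D$ and $\tilde U_D$ are each independent of $U_W$ given $U_B$.

Suppose that $j\in D$. Choose $c$ with $S_j(c)\ne c$, and let $J$ be the half-open interval between them. The iterates $S_j^m(J)$ are disjoint. For a Borel set $A\subseteq\{u_D:u_j\in J\}$, put $H=\bigcup_{m\ge1}S^m(A)$, where $S=(S_i)_{i\in D}$. The set $S^{-1}(H)$ is the disjoint union of $A$ and $H$, so
$$1\{\tilde U_D\in H\}-1\{U_D\in H\}=Y1\{U_D\in A\}.$$
It follows that $\mathrm E[Y1\{U_D\in A\}\mid U_B,U_W]$ depends only on $U_B$.

Let $\bar g=\mathrm E[Y\mid U_D,U_B]$. The expression $\mathrm E[\bar g\,1\{U_D\in A\}\mid U_B,U_W]$ also depends only on $U_B$. The two expressions have the same conditional mean given $U_B$, so they are equal. As $A$ is arbitrary, $\mathrm E[Y\mid U]=\bar g$ almost surely on $\{U_j\in J\}$. This contradicts the hypothesis.

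Thus $D$ is empty, and $U^v_j=T_{j,0}(U_j)=T_{j,1}(U_j)$ for every $j$. An increasing map that preserves the uniform law is the identity, so $F'_{j,y}=F_{j,y}$. ∎

### S4 Proof of Theorem 3

Constants below depend only on $\kappa$ and $\varepsilon$. Call a risk marker *strong* if it satisfies the inequality in Assumption 4.

**Preliminary bounds.** Let $k$ be strong and not adjacent to $j\neq k$. Integrating that inequality over $w\in[1/4,3/4]$ gives
$$\kappa(\varepsilon)/8\le\mathrm P(Y=1\mid U_j=u)\le1-\kappa(\varepsilon)/8\qquad(\varepsilon\le u\le1-\varepsilon).\tag{S4}$$
Every $j$ has such a $k$. Hence $v^*_{j,y}$ has slope at least $\kappa(\varepsilon)/8$ on $[\varepsilon,1-\varepsilon]$. Also, $q$ is bounded away from $0$ and $1$, so calibrations are uniformly Lipschitz.

Fix levels $\tau_j$ and $\tau_k$. Let $t_{j,y},J_j,\sigma_j$ be as in (S1), put $\ell_j=|J_j|$, and use the same notation for $k$. Multiplying out (S1) for $j$ and $k$, and using the independence of $U_j$ and $U_k$, gives
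$$\big|\sigma_jM_{jk}+\sigma_kM_{kj}\big|\le\Delta_{\{j,k\}}(v)+\ell_j\ell_k,\tag{S5}$$
where
$$M_{jk}=\mathrm{Cov}\big(Y1\{U_j\in J_j\},\,1\{U_k>t_{k,0}\}\big).$$
We always have $|M_{jk}|\le\ell_j$.

For $x,t\in[1/4,3/4]$, the covariance of $1\{U_k>x\}$ and $1\{U_k>t\}$ is at least $1/16$. So if $k$ is strong and $t_{k,0}\in[1/4,3/4]$, then
$$s_kM_{jk}\ge\frac{\kappa(\varepsilon)}{32}\,\big|J_j\cap[\varepsilon,1-\varepsilon]\big|.\tag{S6}$$

**Lemma 3.** *There are constants $\delta_0,C>0$ with the following property. Let $1,2,3$ be pairwise nonadjacent strong risk markers, and suppose that $\Delta=\Delta_{\{1,2,3\}}(v)\le\delta_0$. Then, at the level $\tau=1/2$, all $t_{j,y}$ lie in $[1/4,3/4]$ and $\max_j\ell_j\le C\Delta$.*

*Proof.* We first show that $\max_{j,y}\|v_{j,y}-v^*_{j,y}\|_\infty\to0$ as $\Delta\to0$, uniformly over such models.

If not, take a sequence of counterexamples. Along a subsequence, the signs $s_j$ are fixed and the risks $\mathrm E[Y\mid U_1,U_2,U_3]$ converge weak-$*$ in $L^\infty$. By Arzelà–Ascoli, we may also assume that the calibrations converge uniformly.

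The inequalities in Assumption 4 are lower bounds on distributional derivatives, so they pass to the limit. The limit model therefore satisfies the hypotheses of Theorem 1.

The conditional distribution functions of $U$ given $Y$ converge uniformly. Hence so do the true calibrations, and so do the cohort copulas, which are 1-Lipschitz in each argument. The limit calibration thus has $\Delta=0$ and differs from the true one. This contradicts Theorem 1.

By (S4), if $\delta_0$ is small, then all $t_{j,y}(1/2)$ lie in $[1/4,3/4]$ and $\ell=\max_j\ell_j$ is as small as we wish. Put $m_{jk}=s_kM_{jk}$. By (S6), $c\ell_j\le m_{jk}\le\ell_j$ for some $c>0$. Multiplying (S5) by $s_js_k$ gives
$$|s_j\sigma_jm_{jk}+s_k\sigma_km_{kj}|\le\Delta+\ell^2 .$$

Two of the three signs $s_j\sigma_j$ agree, say the first two. Then $c(\ell_1+\ell_2)\le\Delta+\ell^2$. The pair $\{1,3\}$ gives $c\ell_3\le\ell_1+\Delta+\ell^2$. Therefore $\ell\le C(\Delta+\ell^2)$, and for small $\ell$ the quadratic term is absorbed. ∎

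**Sampling error.** Orthants in $\mathbb R^3$ form a Vapnik–Chervonenkis class. The expected sup-norm error of a trivariate empirical distribution function is therefore at most $C/\sqrt n$ (van der Vaart and Wellner, 1996, Section 2.14). By the bounded differences inequality, the error exceeds its mean by $x$ with probability at most $e^{-2nx^2}$.

Take a union bound over both cohorts and all triples. With probability at least $1-\alpha$, all these errors are at most
$$\lambda=C\sqrt{\log(p/\alpha)/n}.$$
On this event, each normalized rank is within $\lambda$ of $P_{j,Y}(X_j)$. The empirical copulas thus have error at most $4\lambda$, and
$$|\hat\Delta_A(v)-\Delta_A(v)|\le4\lambda\qquad\text{for all }v\text{ and all }|A|\le3 .$$
We may assume that $\lambda$ is below any fixed constant, since otherwise the theorem follows by enlarging $C$.

**Conclusion.** The true calibration and graph make (2) at most $4\lambda$. Hence $\Delta_A(\hat v)\le8\lambda+1/n\le C\lambda$ for every pair or triple $A$ that spans no edge of $\hat{\mathcal G}$.

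As in Theorem 2(a), every strong risk marker belongs to a triple of strong risk markers that are pairwise nonadjacent in $\mathcal G\cup\hat{\mathcal G}$. By Lemma 3, every strong $k$ has $t_{k,0}\in[1/4,3/4]$ and $\ell_k\le C\lambda$ at level $1/2$.

Now fix any $j$ and any $\tau\in[\varepsilon,1-\varepsilon]$. Choose a strong $k$ outside the closed neighborhood of $j$ in $\mathcal G\cup\hat{\mathcal G}$. Applying (S5) at the levels $(\tau,1/2)$ gives
$$|M_{jk}|\le C\lambda+2\ell_k\le C\lambda .$$
The closure of $J_j$ contains $\tau$. So (S6), applied with $\varepsilon/2$, gives $\min(\ell_j,\varepsilon/2)\le C\lambda$. For small $\lambda$, it follows that
$$|t_{j,y}(\tau)-\tau|\le\ell_j\le C\lambda .$$
Since $\hat v_{j,y}(\tau)=v^*_{j,y}(t_{j,y}(\tau))$ and $v^*_{j,y}$ is Lipschitz, this proves the bound for $\hat v$.

Finally, $P_{j,y}(\hat Q_{j,y}(\tau))$ is within $\lambda+1/n$ of $\hat v_{j,y}(\tau)$, and hence within $C\lambda$ of $v^*_{j,y}(\tau)$. We have $P_{j,y}=v^*_{j,y}\circ F_{j,y}$. The slope bound from (S4), applied with $\varepsilon/2$, therefore gives $|F_{j,y}(\hat Q_{j,y}(\tau))-\tau|\le C\lambda$. ∎
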